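\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dist}{\operatorname{dist}}

\title{Point-to-Set Decay Is Equivalent to Logarithmic Mixing of the Gibbs
Sampler for Finite-Range Repulsive Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the Gibbs sampler for a point process whose pair interaction is
repulsive, translation invariant, of finite range and of bounded variation,
such as the hard-sphere gas. Its mixing time on tori is logarithmic if and
only if the probabilities of inserting one or two particles at the center of
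a cube forget the boundary condition faster than every power of the side.
This local condition is also equivalent to exponential weak spatial mixing
for regions of every shape, and it keeps the spectral radius away from one.
The result holds in every dimension $d\ge2$ and at every activity. It does not
require strong spatial mixing, monotonicity, or any assumption at other
activities.

\vspace{0.5cm}
\noindent\textbf{Keywords:} Gibbs sampler, mixing time, spectral gap,
point-to-set correlation, hard spheres, general state space.
\end{abstract}

\vspace{0.5cm}

Consider a gas of particles in $\R^d$, $d\ge2$, with activity $z>0$, in which
each pair $x,y$ contributes a factor $w(x-y)$. Throughout, $w$ is an even
Borel function with values in $[0,1]$, the function $1-w$ has bounded
variation, and $w(x)=1$ for $|x|\ge\frac12$, where $|\cdot|$ is the maximum
norm. After a choice of units this includes hard spheres and the Strauss
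process. We write $|U|$ for the volume of a set, $U^r$ for its closed
$r$-neighborhood, and $B_r(x)=\{x\}^r$. Boxes are closed, have sides parallel
to the axes, and may be degenerate.

A configuration is any locally finite set of particles; it is allowed to
violate a hard core. For bounded Borel $U$, let $\lambda_U$ be the measure
$\sum_{n\ge0}\frac{z^n}{n!}\,dx_1\cdots dx_n$ on configurations in $U$, and put
\[
w(\xi\mid\eta)=\prod_{\{x,y\}\subset\xi}w(x-y)\prod_{x\in\xi,\,y\in\eta}w(x-y),
\qquad
Z_U(\omega)=\int w(\xi\mid\omega\setminus U)\,\lambda_U(d\xi).
\]
Then $1\le Z_U\le e^{z|U|}$. The Gibbs kernel $P_U(\omega,\cdot)$ replaces
$\omega\cap U$ by a sample $\xi$ with density
$w(\xi\mid\omega\setminus U)/Z_U(\omega)$. The same formulas define the Gibbs
distribution $\pi$ on the torus $\R^d/L\Z^d$, for integer $L\ge2$. Divide space
into unit cubes, called cells. The Gibbs sampler $T_t$ on the torus applies
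$P_Q$ at rate one for each cell $Q$, and its mixing time is
\[
\tau_\epsilon(L)=\inf\Big\{t:\sup_\omega\|T_t(\omega,\cdot)-\pi\|_{TV}\le\epsilon\Big\},
\qquad \epsilon\in(0,\tfrac12).
\]
We compare it with a local equilibrium quantity. Let
$g_v(\omega)=\prod_{x\in\omega}w(x-v)$; for hard spheres this is the indicator
that a sphere can be inserted at $v$. Define
\[
\phi(r)=\sup_g\,\sup_{\omega,\omega'}
\big|P_{B_r(0)}g(\omega)-P_{B_r(0)}g(\omega')\big|,
\]
where $g$ ranges over $g_0$ and the products $g_0g_v$ with $|v|\le1$. These
functions depend only on the fixed window $B_2(0)$, so $\phi$ is a
point-to-set correlation.

\citet{W} proves that a uniformly ergodic reversible chain on a countably
generated space has mixing time at least $\ln(2\epsilon)/\ln\rho$, where $\rho$
is its $L_2$ spectral radius. Thus uniform loss of memory of the initial state
forces a spectral gap. The corresponding question for a Gibbs distribution is
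whether uniform loss of memory of the boundary condition does the same. The
answer is yes under strong spatial mixing, which also controls correlations
along the boundary; see \citet{SZ} for lattices, and \citet{HPP}, \citet{MP}
and \citet{GJ} for its relation to the dynamics of point processes. On
lattices, weak spatial mixing is known to suffice for monotone systems
\citep{MO} and in the plane \citep{MOS}. Point-to-set decay is a still weaker
hypothesis, since it says nothing directly about the joint distribution on a
large set. \citet{MS} use it to bound the autocorrelation time of one spin. The
closest result is that of \citet{YK}, who obtain a spectral gap on lattices when
point-to-set decay holds along an entire path of models starting from a product
measure. They remark that they know of no example separating it from weak
spatial mixing.

Theorem~\ref{Thm:Main} shows that for the gases above there is no such example,
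and that no path is needed. We write $\|\cdot\|_\Lambda$ for the total
variation distance between the restrictions to $\Lambda$.

\begin{theorem}\label{Thm:Main}
For $d$, $z$ and $w$ as above, the following are equivalent.
\begin{enumerate}
\item[(a)] $\phi(r)=O(r^{-p})$ for every $p$.
\item[(b)] There is a $C$ such that $\tau_\epsilon(L)\le C\ln(L/\epsilon)$ for all
$L\ge2$ and $\epsilon\in(0,\frac12)$.
\item[(c)] There are $C,c>0$ such that, for every finite union of cells
$\Lambda$, every $r>0$ and every bounded Borel $V\supset\Lambda^r$,
\[
\sup_{\omega,\omega'}\|P_V(\omega,\cdot)-P_V(\omega',\cdot)\|_\Lambda
\le C|\Lambda|e^{-cr}.
\]
\end{enumerate}
\end{theorem}

\noindent Under (a), the sampler therefore mixes after $O(L^d\ln L)$ cell
updates from any initial state. Applying the bound of \citet{W} to $T_1$ and
letting $\epsilon\to0$ in (b) gives
\[
\rho\le e^{-1/C}\qquad\forall L\ge2.
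\]
The theorem does not determine the activities at which (a) holds. Its proof
uses continuous translations, and so does not settle the same question on a
lattice.

The main step is to show that (a) decouples the two sides of a shell. Call
Borel sets $K,E$ a \emph{pair} if $\dist(K,E)\ge1$ and the \emph{shell}
$U=(K\cup E)^c$ is bounded. Define
\[
\Delta(K,E)=\sup_{\xi,\xi'\subset K,\ \eta,\eta'\subset E}
\ln\frac{Z_U(\xi\cup\eta)\,Z_U(\xi'\cup\eta')}{Z_U(\xi\cup\eta')\,Z_U(\xi'\cup\eta)},
\qquad \Delta_m(K)=\Delta(K,(K^m)^c).
\]
We call the fraction a cross-ratio. Always $0\le\Delta\le2z|U|$, and smallness
of $\Delta$ is a form of the ratio weak mixing of \citet{A}. A finite union of
boxes is \emph{$(s,k)$-simple} if its diameter is at most $ks$ and, in each
coordinate, any two distinct endpoints of its boxes differ by at least $s$. A
quantity is \emph{negligible} if it is $O(s^{-p})$ for every $p$, uniformly in
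the sets under discussion.

\begin{theorem}\label{Thm:Shell}
Assume (a), fix $k\ge1$, and let $\gamma=1-\frac1{8d}$.
\begin{enumerate}
\item[(i)] $\Delta_{\sqrt s}(K)$ is negligible for boxes $K$ with sides at most $s$.
\item[(ii)] $\Delta_{2s^\gamma}(S^a)$ is negligible for $(s,k)$-simple $S$ and
$0\le a\le s/6$.
\end{enumerate}
\end{theorem}

\noindent The reason is mechanical. Condition (a) fixes the stress in the gas
away from all obstacles, so obstacles exert almost no force on one another. We
join the gas to a second copy through a slit, and slide the slit over part of
the boundary, moving that part into the second copy at almost no cost. It
follows that $\Delta$ barely changes when a large shell is deformed. Hence it is
bounded, by comparison with a shell of fixed size, and then small, because one
shell contains many others.

Several ingredients are borrowed. The force calculation is the classical virial
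identity, carried out with position-dependent shifts like those of \citet{R}.
Joining copies along a slit is the replica construction of \citet{CC}. The
recursion over boxes is that of \citet{C} and \citet{BCC}, and the entropy
bound for a bounded region follows \citet{GJLL}.

\begin{lemma}\label{Lem:Basic}
Let $K,E$ be a pair with shell $U$.
\begin{enumerate}
\item[(i)] If the $\nu_\xi$ are finite nonzero measures on configurations in
$K$, the cross-ratios of
$(\xi,\eta)\mapsto\int Z_U(\zeta\cup\eta)\,\nu_\xi(d\zeta)$ are at most
$e^{\Delta(K,E)}$. Shrinking $K$ or $E$ does not increase $\Delta$.
\item[(ii)] If pairs $K_i,E_i$, $1\le i\le n$, satisfy $(E_i^c)^1\subset K_{i+1}$
and $\Delta(K_i,E_i)\le M$, then $\Delta(K_1,E_n)\le M\exp\{-(n-1)e^{-M/2}\}$.
\item[(iii)] On the torus, if a distribution is invariant under $P_{K^c}$, then
its marginal on $E$ is within a factor $e^{\Delta(K,E)}$ of that of $\pi$.
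\end{enumerate}
\end{lemma}

\begin{proof}
For (i), clear denominators in the definition of $\Delta$ and integrate.
Integrating out the particles in part of $K$ produces a function of this form,
and $\Delta$ is symmetric in $K$ and $E$.

For (ii) we use the theorem of \citet{B}: a positive kernel $H$ with
cross-ratios at most $e^M$ satisfies
$\operatorname{osc}\ln(Hh/Hh')\le\tanh(M/4)\operatorname{osc}\ln(h/h')$ for
positive $h,h'$. Let $U'$ be the shell of $K_1,E_i$ and $U''$ that of
$K_{i+1},E_{i+1}$. The partition function of the shell of $K_1,E_{i+1}$ is
\[
\int Z_{U'}(\xi\cup\zeta)\,Z_{U''}(\zeta\cup\eta)\,w(\zeta\mid\emptyset)\,
\lambda_{E_i\cap K_{i+1}}(d\zeta).
\]
So $\Delta(K_1,E_{i+1})\le\tanh(M/4)\,\Delta(K_1,E_i)$, and
$\tanh(M/4)\le1-e^{-M/2}$.

For (iii), under $P_{K^c}(\xi,\cdot)$ the configuration $\eta$ in $E$ has density
proportional to $w(\eta\mid\emptyset)Z_U(\xi\cup\eta)$. After normalization any
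two of these densities are within a factor $e^\Delta$, and both distributions
in question are mixtures over $\xi$.
\end{proof}

On the torus write $\Ent_Vf=\pi[f\ln(f/P_Vf)]$, which increases with $V$, and
write $\Ent f$ when $V$ is the whole torus. We take $f$ bounded and bounded away
from zero; the inequalities below extend to bounded $f\ge0$ by taking limits.
The value of $\Delta_m(K)$ is the same on the torus as in $\R^d$ whenever
$K^{m+1}$ embeds.

\begin{lemma}\label{Lem:Blocks}
Let $A,B$ be nonempty closed subsets of the torus and $r\ge2$. Put
$u=\dist(\cdot,A\cup B)$, $v=\dist(\cdot,B)-16r$, and
\[
\Sigma=\{|u-10r|\le1,\ |v|\le4r+1\},\qquad
\Theta=\{u\le10r+1,\ 4r-1\le|v|\le4r+1\}.
\]
If $\Delta_{8r}(\Sigma)\le\delta$ and $\Delta_r(\Theta)\le\delta$, then
\[
\Ent_{A\cup B}f\le e^{4\delta}\big(\Ent_{A^{30r}}f+\Ent_{B^{30r}}f\big).
\]
\end{lemma}

We deduce Theorem~\ref{Thm:Main} first, and then prove Lemma~\ref{Lem:Blocks}
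and Theorem~\ref{Thm:Shell}.

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
Clearly (c) implies (a). Assume (b). To prove (c) we may take $r$ to be a
positive integer and, by conditioning, $V=\Lambda^r$. Distinct components of $V$
do not interact, so we may also take $V$ connected. Then $V^1$ embeds in the
torus of side $L=(2r+1)|\Lambda|+4$. Start the sampler from $P_V(\omega,\cdot)$,
and couple it with the sampler that updates only the cells in $V$, for which this
distribution is stationary. They can differ on $\Lambda$ at time $t$ only if $r$
successively touching cells, ending in $\Lambda$, have been updated in order. For
$t=r/(3^de^2)$ this has probability at most
$|\Lambda|(3^dt)^r/r!\le|\Lambda|e^{-r}$. Thus
$\|P_V(\omega,\cdot)-\pi\|_\Lambda\le|\Lambda|e^{-r}+2Le^{-t/C}$, which gives (c).

Now assume (a). We will find a constant $C_*$, independent of $L$, such that
\begin{equation}\label{Eqn:Ent}
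\Ent f\le C_*\sum_Q\Ent_Qf .
\end{equation}
To see that this implies (b), let $V$ be a union of cells and let $H$ be a
product of kernels $P_Q$, $Q\subset V$, in which every such cell appears. Then
\begin{equation}\label{Eqn:Dom}
H(\omega,\cdot)\le e^{z|V|}P_V(\omega,\cdot).
\end{equation}
Indeed $w\le1$ and $Z_Q\ge1$. So at its last update a cell receives a
configuration $\xi$ with conditional density at most $w(\xi\mid\eta)$, where
$\eta$ consists of $\omega\setminus V$ and the cells that have already had their
last update. The product of these bounds is $Z_V(\omega)$ times the density of
$P_V(\omega,\cdot)$.

By time $t$ all cells of the torus have been updated, except with probability
$L^de^{-t}$. Given such a sequence of updates, (\ref{Eqn:Dom}) bounds the
relative entropy with respect to $\pi$ by $zL^d$. By convexity,
(\ref{Eqn:Ent}), and the identity $\Ent(P_Qf)=\Ent f-\Ent_Qf$, updating a
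uniformly chosen cell multiplies relative entropy by at most $1-1/(C_*L^d)$.
Averaging over the number of updates and using Pinsker's inequality,
\[
\|T_{2t}(\omega,\cdot)-\pi\|_{TV}\le L^de^{-t}+\big(zL^de^{-t/C_*}\big)^{1/2},
\]
which is (b).

We prove (\ref{Eqn:Ent}) by starting from bounded regions. For any union of
cells $V$ we claim that
\begin{equation}\label{Eqn:Base}
\Ent_Vf\le C(z,|V|)\sum_{Q\subset V}\Ent_Qf .
\end{equation}
Condition on the configuration outside $V$, write $\mu=P_V(\omega,\cdot)$, and
normalize so that $\nu=f\mu$ is a probability measure. Let $H$ update each cell
of $V$ once. It empties $V$ with probability at least $e^{-z|V|}$. Doeblin's
argument and (\ref{Eqn:Dom}) then give $j=j(z,|V|)$ such that the density of
$H^j$ with respect to $\mu$ lies in $[\frac34,\frac54]$. The density $g$ of
$\nu H^j$ satisfies $|g-1|\le\frac14\mu|f-1|$, so by Pinsker's inequality
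$\nu(\ln g)\le\mu[(f-1)(g-1)]\le\frac12\KL(\nu\|\mu)$. Hence
$\KL(\nu\|\mu)\le2\KL(\nu\|\nu H^j)$. For any $\nu'$, the chain rule gives
\[
\KL(\nu\|\nu'P_Q)=\KL(\nu\|\nu P_Q)+\KL(\nu P_Q\|\nu'P_Q)
\le\KL(\nu\|\nu P_Q)+\KL(\nu\|\nu').
\]
Iterating, $\KL(\nu\|\nu H^j)\le j\sum_{Q\subset V}\KL(\nu\|\nu P_Q)$, and
(\ref{Eqn:Base}) follows.

Next consider boxes $V$ that are unions of cells and whose longest side is at
most four times the shortest. Fix $\beta\in(\gamma,1)$. Let $c(n)$ be the least
constant such that
\[
\Ent_Vf\le c(n)\sum_{Q\subset V^{n^\beta}}\Ent_Qf
\]
whenever the sides of $V$ sum to at most $n$ and $L\ge2n$. By (\ref{Eqn:Base}),
$c$ is bounded on bounded intervals. Let $n$ be large, $q=1-\frac1{5d}$ and
$r=\lceil n^\gamma\rceil$. Boxes whose sides sum to at most $qn$ are covered by
$c(qn)$. Cut any other box into $A$ and $B$ at an integer position in the middle
third of its longest side. Then $A^{30r}$ and $B^{30r}$ are boxes of the same
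kind, with sides summing to at most $n-qn/(3d)+60dr\le qn$.

In Lemma~\ref{Lem:Blocks}, $\Theta$ now consists of two flat boxes whose shells
do not interact, so $\Delta_r(\Theta)\le1/n$ by Theorem~\ref{Thm:Shell}(i). The
set $S=\{u=10r,\ v=0\}$ is the boundary of a $(d-1)$-dimensional box. It is
$(s,5)$-simple, with $s$ the shortest side of $V$, and
$S\subset\Sigma\subset S^{5r}$. So
$\Delta_{8r}(\Sigma)\le\Delta_{3r}(S^{5r})\le1/n$ by
Theorem~\ref{Thm:Shell}(ii). Since $30r+(qn)^\beta\le n^\beta$,
\[
\Ent_Vf\le e^{4/n}c(qn)\Big(\sum_{Q\subset A^{n^\beta}}\Ent_Qf
+\sum_{Q\subset B^{n^\beta}}\Ent_Qf\Big).
\]
Only cells within $n^\beta$ of the cut are counted twice. There are of order
$n^{1-\beta}$ cuts for which these sets of cells are disjoint. Averaging over
them gives $c(n)\le(1+O(n^{\beta-1}))\,c(qn)$, so $\sup_nc(n)<\infty$.

Finally, for large $L$ divide the torus into $m=(8d)^d$ boxes $V_1,\dots,V_m$
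made of cells, with sides within $1$ of $L/(8d)$. Put
$r=\lfloor L/(1000dm)\rfloor$. For $j=1,\dots,m-1$ apply Lemma~\ref{Lem:Blocks}
with $B=V_j^{30r(j-1)}$ and $A=\bigcup_{i>j}V_i^{30r(j-1)}$. The sets $\Sigma$ and
$\Theta$ lie in the embedded box $B^{30r}$. The cubes of a grid of side $r/2$
that meet one of these sets form an $(r/2,k)$-simple set, with $k$ depending only
on $d$. So Theorem~\ref{Thm:Shell}(ii) allows $e^{4\delta}=2$, and
\[
\Ent f\le2^m\sum_{j}\Ent_{V_j^{30rm}}f\le2^mm\,c(L/2)\sum_Q\Ent_Qf .
\]
Together with (\ref{Eqn:Base}) for the remaining values of $L$, this proves
(\ref{Eqn:Ent}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:Blocks}]
For a $\sigma$-field $\mathcal G$ write $F_{\mathcal G}=\E[F\mid\mathcal G]$ and
\[
\Ent(F\mid\mathcal G)=\E[F\ln(F/F_{\mathcal G})]=\inf_g\E[F\ln(F/g)-F+g],
\]
where the infimum is over positive $\mathcal G$-measurable $g$. This decreases as
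$\mathcal G$ grows. The last integrand is nonnegative, so changing the measure by
a factor of at most $e^\delta$ changes it by at most that factor.

Put $V=A\cup B$ and $J=\{u\le10r,\ |v|\le4r\}$. Sample a configuration $\omega$
outside $J$ and two configurations $\xi,\zeta$ inside $J$, with density
proportional to
\[
w(\omega\mid\emptyset)\;w\big(\xi\mid\omega\cap\{u\le10r\}\big)\;
w\big(\zeta\mid\omega\cap\{u>10r\}\big).
\]
Let $X=\omega\cup\xi$ and $Y=\omega\cup\zeta$. This density differs from the usual
weight of $X$ only by factors, added or omitted, that depend on $X\cap\Sigma$ and
$\zeta$. So the law of $X$ given $\zeta$ is invariant under $P_U$ for every $U$
disjoint from $\Sigma$. In the same way the law of $Y$ is invariant under
$P_{\Theta^c}$. Obtain $X'$ from $X$ by applying $P_{\Sigma^{8r}}$. By
Lemma~\ref{Lem:Basic}(iii), the law of $X'$ is within a factor $e^\delta$ of
$\pi$, and the law of $Y\setminus\Theta^r$ is within a factor $e^\delta$ of the
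corresponding marginal of $\pi$.

Let $F=f(X')$, and put
\[
A'=\{u\le12r,\ v>r\},\quad B'=\{u\le12r,\ v<-r\},\quad
O=(A'\cup B')^c,\quad M=J\cup\Sigma^{8r}\cup\Theta^r.
\]
Let $\mathcal G$ be generated by $Y\cap O$. Since $\dist(\Sigma^{8r},V)\ge1$, the
law of $X'$ given $(\zeta,X\setminus V,X'\setminus V)$ is $P_V(X',\cdot)$. Since
$O\cap V\subset J$, these variables determine $Y\cap O$. Therefore
\begin{equation}\label{Eqn:First}
\Ent_Vf\le e^\delta\Ent(F\mid X'\setminus V)\le e^\delta\Ent(F\mid\mathcal G).
\end{equation}

Let $\mathcal A$ be generated by $\mathcal G$ and $Y\cap(A'\setminus M)$, and
$\mathcal B$ by $\mathcal G$ and $Y\cap(B'\setminus M)$. As $O$ misses $\Theta^r$,
all three $\sigma$-fields are determined by $Y\setminus\Theta^r$. Change the measure
by a factor of at most $e^\delta$ so that this variable has exactly its law under
$\pi$. Then $\mathcal A$ and $\mathcal B$ are independent given $\mathcal G$, and so
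\[
\Ent(F\mid\mathcal A)+\Ent(F\mid\mathcal B)-\Ent(F\mid\mathcal G)
=\E\Big[F\ln\frac{FF_{\mathcal G}}{F_{\mathcal A}F_{\mathcal B}}\Big]
\ge\E\Big[F-\frac{F_{\mathcal A}F_{\mathcal B}}{F_{\mathcal G}}\Big]=0 .
\]
Under the original measure it follows that
\begin{equation}\label{Eqn:Second}
\Ent(F\mid\mathcal G)\le e^{2\delta}\big(\Ent(F\mid\mathcal A)+\Ent(F\mid\mathcal B)\big).
\end{equation}
On $A'$, $J$, $\Sigma$ and $\Theta$ we have $\dist(\cdot,B)>u$, so that
$u=\dist(\cdot,A)$. Hence $A'\cup M\subset A^{30r}$, and clearly
$B'\cup M\subset B^{30r}$. Since $X'=Y$ outside $M$, the $\sigma$-field $\mathcal A$
determines $X'\setminus B^{30r}$, and
$\Ent(F\mid\mathcal A)\le e^\delta\Ent_{B^{30r}}f$. Likewise
$\Ent(F\mid\mathcal B)\le e^\delta\Ent_{A^{30r}}f$. Combine these with
(\ref{Eqn:First}) and (\ref{Eqn:Second}).
\end{proof}

Theorem~\ref{Thm:Shell} rests on the next lemma. In it $D$ is the slit, $R$ is
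its rim, and $F$ is the region that the slit sweeps out as it moves in the
direction $e$. The slit is created inside a set $B$ and ends inside $K_0$, and
only its rim has to avoid the boundary on the way.

\begin{lemma}\label{Lem:Slide}
Let $|e|=1$, $r\ge10$ and $t_0>0$. Let $G,N\subset\R^d$ be Borel sets with
$G+\R e=G$ and $N+te\subset N$ for $t\ge0$, such that the sets
\[
D=G^r\cap(\partial N)^r,\qquad R=(\partial G)^r\cap(\partial N)^r,\qquad
F=(G\cap N)\setminus(N+t_0e)
\]
are bounded. Let $K,E$ be a pair with shell $U$, and let $K_0,E$ be another pair.
Suppose that
\begin{enumerate}
\item[(1)] $(R+te)^{2r}\subset U$ for $0\le t\le t_0$;
\item[(2)] $D+t_0e\subset B$ and $B^m\subset U$, for a box $B$ and some $m\ge1$;
\item[(3)] $D\subset K_0$, $\ K\subset K_0\cup F$, and $F\cap E=\emptyset$.
\end{enumerate}
Then, with $C$ depending only on $d$, $z$ and $w$,
\[
\Delta(K,E)\le\Delta(K_0,E)+16\,\Delta_m(B)+Ct_0|R^4|\,\phi(r-1).
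\]
\end{lemma}

\begin{proof}
Give each particle a label in $\Z_2$. A \emph{twist} is a symmetric function
$\theta:\R^d\times\R^d\to\Z_2$. Under $\theta$, particles $(x,i)$ and $(y,j)$
contribute the factor $w(x-y)$ if $i+j=\theta(x,y)$, and otherwise do not
interact. For a set $S$ let $\theta_S(x,y)=1_S(x)+1_S(y)$. A partition function is
unchanged if we exchange the two labels in $S$, both for boundary particles and
in the region of integration, and add $\theta_S$ to the twist.

Let $N_t=N+te$ and $\sigma_t(x,y)=1_{N_t}(x)1_{N_t}(y)\theta_G(x,y)$. The twist
$\sigma_t+\theta_{G\cap N_t}$ vanishes unless exactly one of $x,y$ is in $N_t$ and
at least one is in $G$. For interacting pairs it therefore vanishes unless both
points are in $D+te$.

Fix $\xi\subset K$ and $\eta\subset E$, with label $0$. Let particles with label $0$
range over $U$, and particles with label $1$ over a fixed cube $V\supset U\cup F$.
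Let $Y_t(\xi,\eta)$ be the partition function of this system with twist
$\sigma_t+\theta_{G\cap N_{t_0}}$. With no twist the partition function would be
$Z_U(\xi\cup\eta)Z_V(\emptyset)$.

At $t=t_0$ the twist is confined to $B$. Integrate out the particles in
$S=B^m\setminus B$. For each label this gives a factor $Z_S(\zeta\cup\zeta')$, with
$\zeta\subset B$ and $\zeta'$ outside $B^m$, which is within a factor
$e^{\Delta_m(B)}$ of $Z_S(\zeta)Z_S(\zeta')/Z_S(\emptyset)$. After this replacement
the twisted and untwisted partition functions both split into an inner and an
outer factor. The outer factors agree, and the inner ones do not depend on $\xi$
or $\eta$. So for a constant $\kappa$,
\begin{equation}\label{Eqn:Create}
\big|\ln Y_{t_0}(\xi,\eta)-\ln Z_U(\xi\cup\eta)-\kappa\big|\le4\Delta_m(B).
\end{equation}

At $t=0$ exchange the labels in $F$. The twist becomes
$\sigma_0+\theta_{G\cap N}$, which is confined to $D\subset K_0$. By (3), $\eta$
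keeps its label, and particles with label $0$ now range over $U\cup F$, which
contains the shell $U_0$ of $K_0,E$. Apart from $\eta$, all particles with label
$0$ outside $U_0$ lie in $K_0$. Hence
$Y_0(\xi,\eta)=\int Z_{U_0}(\zeta\cup\eta)\,\nu_\xi(d\zeta)$ for measures $\nu_\xi$ on
configurations in $K_0$. By Lemma~\ref{Lem:Basic}(i) the cross-ratios of $Y_0$ are
at most $e^{\Delta(K_0,E)}$. In view of (\ref{Eqn:Create}), it remains to show that
\begin{equation}\label{Eqn:Force}
|\ln Y_{t_0}-\ln Y_0|\le Ct_0|R^4|\,\phi(r-1).
\end{equation}

Exchange the labels in $G\cap N_{t_0}$, so that the twist of $Y_t$ is $\sigma_t$,
the translate of $\sigma_0$ by $te$. Fix $t$ and write $R_t=R+te$. Choose a smooth
$\chi$ with values in $[0,1]$, equal to $1$ on $R_t^1$ and to $0$ outside $R_t^3$,
with gradient bounded in terms of $d$. Let $\psi(x)=x+h\chi(x)e$. For small $|h|$,
\[
\sigma_{t+h}(\psi(x),\psi(y))=\sigma_t(x,y)\qquad\text{whenever }|x-y|\le1 .
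\]
If $x\in R_t$, this holds because both points are translated by $he$. If
$x\notin R_t$, it holds because $\psi$ preserves $G$ and one of $1_G$, $1_{N_t}$ is
constant on $B_r(x)$. By (1), $\psi$ preserves the region of integration and is the
identity near all boundary particles. The substitution $x\mapsto\psi(x)$ thus turns
$Y_{t+h}$ into the partition function with twist $\sigma_t$, activity
$z\det\nabla\psi$, and pair factors $w(\psi(x)-\psi(y))$.

Suppose first that $w$ is smooth. Differentiating at $h=0$,
\begin{align}\label{Eqn:Virial}
\frac{d}{dt}\ln Y_t={}&z\sum_{i}\int a_i(x)\,e\cdot\nabla\chi(x)\,dx\\
&+\frac{z^2}2\sum_{i}\iint b_i(x,y)\,e\cdot\nabla w(x-y)\,
\big(\chi(x)-\chi(y)\big)\,dx\,dy.\nonumber
\end{align}
Here $a_i(x)$ is the expected product of the factors between the configuration and
a test particle $(x,i)$, and $b_i(x,y)$ is the same for the two test particles
$(x,i)$ and $(y,i+\sigma_t(x,y))$.

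Both integrands vanish unless $x\in R_t^4\setminus R_t$. For such $x$ we have
$B_r(x)\subset U$, and on this cube $\sigma_t$ equals either $0$ or $\theta_G$. An
exchange of labels removes it there, and gives the two test particles the same
label. Given the particles outside $B_{r-1}(x)$, the two labels then form independent
copies of the original gas. By the definition of $\phi$ and translation invariance,
\[
|a_i(x)-\bar a|\le\phi(r-1),\qquad |b_i(x,y)-\bar b(y-x)|\le\phi(r-1)
\quad\text{for }|x-y|\le1,
\]
where $\bar a$ and $\bar b(v)$ are the means of $g_0$ and $g_0g_v$ under
$P_{B_{r-1}(0)}(\emptyset,\cdot)$. With $\bar a$ and $\bar b$ in place of $a_i$ and
$b_i$, the right side of (\ref{Eqn:Virial}) is zero, because $\int\nabla\chi=0$ and
$\int(\chi(x)-\chi(x+v))\,dx=0$ for every $v$. So the derivative is at most
$C(d)(z+z^2\|\nabla w\|_1)|R^4|\phi(r-1)$ in absolute value, which gives
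(\ref{Eqn:Force}).

For general $w$, apply (\ref{Eqn:Virial}) to mollifications $w_n$ of range at most
$\frac34$. Bounded variation keeps $\|\nabla w_n\|_1$ bounded. In the series for
$Y_t$, $a_i$ and $b_i$, at the points $x,y$ used above, every nontrivial factor lies
in $[0,1]$ and contains a variable of integration. With $\xi$ and $\eta$ fixed,
replacing $w$ by $w_n$ therefore changes these quantities by $O(\|w_n-w\|_1)$,
uniformly in $t,x,y$. The preceding bound holds with $\phi(r-1)+o(1)$ in place of
$\phi(r-1)$. Integrate over $t$ and let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Shell}]
We begin with (i). Let $K$ be a box occupying $0\le x_j\le\ell$ in the $j$th
coordinate, and let $m\ge10r$. In Lemma~\ref{Lem:Slide} take $e$ to be the $j$th unit
vector, and
\[
G=K^{4r}+\R e,\quad N=\{x_j\ge0\},\quad t_0=\ell+2m,\quad
K_0=D,\quad B=D+t_0e,\quad E=(K^{4m})^c .
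\]
The box $D$ has side $2r$ in direction $j$, and its other sides exceed those of $K$
by $10r$. The sets $(R+te)^{2r}$ are at distance at least $r$ from $K$, the box $B^m$
lies beyond $K$, and $K\subset F$. All of these sets, and also $D^m$, lie in $K^{4m}$.
So the lemma applies, and
\[
\Delta_{4m}(K)\le17\,\Delta_m(D)+Ct_0|R^4|\,\phi(r-1).
\]
Let $\delta(s,m)$ be the supremum of $\Delta_m(K)$ over boxes with sides at most $s$.
Applying the last inequality once in each direction leaves a box with sides at most
$10dr$. Take $10dr=s^\alpha$ with $\alpha=18^{-2d}$. The error terms are then
negligible by (a), so for large $s$
\begin{equation}\label{Eqn:Rec}
\delta(s,s)\le\delta(s,4^ds^\alpha)\le17^d\,\delta(s^\alpha,s^\alpha)+1 .
\end{equation}
The function $\delta(s,s)\le2z(3s)^d$ is locally bounded, and
$17^d\sqrt\alpha<1$. Induction gives $\delta(s,s)=O(\sqrt{\ln s})$, and then
(\ref{Eqn:Rec}) gives $\delta(s,4^ds^\alpha)=O(\sqrt{\ln s})$. The region
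$K^{\sqrt s}\setminus K$ contains of order $s^{1/2-\alpha}$ nested box shells of width
$4^d(3s)^\alpha$, separated by unit gaps. Lemma~\ref{Lem:Basic}(ii) with
$M=O(\sqrt{\ln s})$ now proves (i).

For (ii), let $s$ be large, $u=\dist(\cdot,S)$, $\ell=s^{1-1/(4d)}$ and $r=\sqrt s$.
Write $\Delta[a,b]=\Delta(\{u\le a\},\{u\ge b\})$. Call $[a,b]$ admissible if it is
contained in $[300\ell,s/4]$ and has length at least $100\ell$, and set
$\Delta^*(S,s)=\Delta[300\ell,s/4]$. We will show that thinning a shell costs almost
nothing:
\begin{equation}\label{Eqn:Thin}
\Delta[a,b]\le\Delta^*(S,s)+\text{negligible}\qquad\text{for every admissible }[a,b].
\end{equation}
Granting this, translate so that $0\in S$, and let $q=1+\frac1{100k}$. The set $qS$ is
$(qs,k)$-simple, and its distance function differs from $u$ by at most $s/100$. By
Lemma~\ref{Lem:Basic}(i) and (\ref{Eqn:Thin}), there is an $s_0$, not depending on
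$S$, such that
\[
\Delta^*(qS,qs)\le\Delta[s/10,s/5]\le\Delta^*(S,s)+1/s\qquad\forall s\ge s_0 .
\]
For $s_0\le s\le qs_0$, the estimate $\Delta\le2z|U|$ bounds $\Delta^*$ by a constant.
Every larger simple set is a dilate of one of these by a power of $q$. Summing a
geometric series, $\Delta^*(S,s)$ is bounded uniformly in $S$ and $s\ge s_0$, and by
(\ref{Eqn:Thin}) so is $\Delta[a,b]$ for admissible $[a,b]$. For $0\le a\le s/6$ the
interval $[a+s^\gamma,a+2s^\gamma]$ contains of order $s^{1/(8d)}$ admissible
intervals separated by unit gaps. Lemma~\ref{Lem:Basic}(ii) then gives (ii).

To prove (\ref{Eqn:Thin}) we need an outward direction at each point. If
$250\ell\le u(x)\le s/3$, there is an $e\in\{-1,1\}^d$ along which $u$ increases at
unit rate throughout $B_{100\ell}(x)$. Indeed, at each point $y$ of this cube $u(y)$
equals one of the affine functions $\pm(y_i-p)$, where $p$ is an endpoint of a box of
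$S$. Any such function that occurs has a value in $(0,s/2)$ at $x$. If both $y_i-p$
and $p'-y_i$ occurred we would have $0<p'-p<s$, contrary to simplicity. So at most one
sign occurs in each coordinate, and we let $e_i$ be that sign, or $1$ if neither occurs.

Put $h=\ell/(2d)$. We claim that for admissible $[a,b]$,
\begin{equation}\label{Eqn:Step}
\Delta[a+h/2,b]\le\Delta[a,b]+\text{negligible}.
\end{equation}
Let $x_1,\dots,x_n$ be the points of $\ell\Z^d$ at which $|u-a|\le2\ell$. Then
$n=O(s^{1/4})$, so $7nr\le h/2$. Let $\beta(y)=\prod_{i=1}^d(1-|y_i|/\ell)_+$, whose
translates by $\ell\Z^d$ sum to one. Define
\[
v_j(y)=u(y)-a-h\sum_{i\le j}\beta(y-x_i)+7jr,\qquad K_j=\{v_j\le0\},\qquad E=\{u\ge b\}.
\]
Then $K_0=\{u\le a\}$, $\ K_n\supset\{u\le a+h/2\}$, and every $K_j$ lies in
$\{u\le a+h\}$. Each partial sum above interpolates the values $0$ and $1$
multilinearly, so it is $(d/\ell)$-Lipschitz. Hence $v_j-u$ is $\frac12$-Lipschitz.

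We apply Lemma~\ref{Lem:Slide} with $K_j$ and $K_{j-1}$ in place of $K$ and $K_0$. Write
$x=x_j$ and $v=v_{j-1}$, and let $e$ be the outward direction at $x$. The function $v$ is
$\frac32$-Lipschitz, and increases along $e$ at rate at least $\frac12$ in
$B_{100\ell}(x)$. For $y\in B_{3\ell}(x)$ we have $|v(y)+2r|\le6\ell$. So the line
$y+\R e$ meets $\{v=-2r\}$ exactly once in $B_{100\ell}(x)$, at distance at most $12\ell$
from $y$. These intersection points form a continuous surface
$\Gamma\subset B_{15\ell}(x)$. Take
\[
G=B_{2\ell}(x)+\R e,\quad N=\Gamma+[0,\infty)e,\quad t_0=30\ell,\quad
B=B_{16\ell}(x+t_0e),\quad m=\ell .
\]
At distance less than $\ell$ from $G$ the boundary of $N$ is contained in $\Gamma$, so
$R\subset D\subset\Gamma^r$. The sets $(R+te)^{2r}$, $B^m$ and $F$ all lie in
$B_{47\ell}(x)$, which misses $E$. We check the rest of the three conditions.
\begin{enumerate}
\item[(1)] A point $y\in(R+te)^{2r}$ is within $3r$ of $\Gamma+te$, so
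$v(y)\ge-2r-\frac92r$. It is also within $3r$ of $\partial G$, so $\beta(y-x)=0$. Thus
$v_j(y)=v(y)+7r>0$, and $y\notin K_j$.
\item[(2)] We have $D+t_0e\subset B$. On $B^m$ we have
$u\ge u(x)+30\ell-17\ell>a+h$, so $B^m$ misses $K_j$.
\item[(3)] On $D$ we have $v\le-2r+\frac32r<0$, so $D\subset K_{j-1}$. A point of
$K_j\setminus K_{j-1}$ lies in $B_\ell(x)$ and has $v>0$. It is therefore beyond $\Gamma$,
by at most $12\ell<t_0$, and so belongs to $F$.
\end{enumerate}
Both error terms in Lemma~\ref{Lem:Slide} are negligible, by (i) and by (a). So
$\Delta(K_j,E)\le\Delta(K_{j-1},E)+\text{negligible}$, and summing over $j$ gives
(\ref{Eqn:Step}).

The definition of $\Delta$ is symmetric, and Lemma~\ref{Lem:Slide} does not require $K$ to
be bounded. The same argument with $(-u,-b,-a,-e)$ in place of $(u,a,b,e)$ therefore gives
$\Delta[a,b-h/2]\le\Delta[a,b]+\text{negligible}$. By Lemma~\ref{Lem:Basic}(i), both
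bounds also hold for steps shorter than $h/2$. Any admissible interval can be reached from
$[300\ell,s/4]$ by $O(s/h)$ such steps through admissible intervals. This proves
(\ref{Eqn:Thin}).
\end{proof}

\end{document}
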